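# DualTree: Near-Bayes-Optimal Linear-Quadratic Control in Polynomial Time in Any Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a polynomial-time approximation scheme for Bayes-optimal control of a linear system with Gaussian noise and quadratic cost, when the system is drawn from a finite list of models. This is the multiple-model dual control problem, and it is the basic Bayes-Adaptive MDP (BAMDP) with continuous states and actions. Fix an accuracy $\epsilon$, an upper bound on the gain of the models, and a lower bound on their prior probabilities. Our algorithm returns a controller whose cost is within a factor $1+\epsilon$ of the best nonlinear, history-dependent policy. Its running time is polynomial in the state dimension, the action dimension and the horizon. The models may be arbitrarily easy or hard to tell apart. The exponent of the polynomial comes from a compactness argument and is not explicit. We also show that inverse-polynomial accuracy is NP-hard with two models.

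## 1 Introduction

A controller that is unsure of its plant uses each action twice: to move the state, and to find out which plant it is driving. Feldbaum (1960) named this *dual control*. The cleanest case has a few candidate models, each linear with quadratic cost. Each model alone is solved by a Riccati equation. Their mixture requires a nonlinear policy that pays for information.

Lee, Choudhury, Hou and Srinivasa (2018) study continuous BAMDPs with finitely many latent MDPs. Their algorithm, Bayes-CPACE, becomes near-optimal by covering the reachable state-belief-action space. Such a cover is in general exponential in the state and action dimensions, even when every latent MDP is easy. They leave practical planning with continuous actions open, and they argue that an efficient method should exploit the latent MDPs. This raises a question: *if there are only a few latent MDPs, and each is solvable in high dimension, is the Bayesian problem solvable in high dimension too?*

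We answer it for linear-quadratic models. The answer rests on the following property.

> Any policy can be matched by a tree of boundedly many affine controllers. The cost of that tree is determined by boundedly many quadratic functions of its coefficients.

Our algorithm, DualTree, enumerates the values of these quadratic functions. It never covers the states or the actions.

Our contributions are:

1. A polynomial-time approximation scheme for multiple-model dual control, in any dimension and at any horizon (Theorem 3.1).
2. A reduction to problems with bounded information, which needs no separation assumption (Lemma 3.2).
3. A structure theorem that replaces a nonlinear policy by a bounded tree of affine controllers (Lemma 3.3).
4. A proof that inverse-polynomial accuracy is NP-hard (Proposition 3.1).

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. The projection onto the first $t$ coordinates is $P_t$.

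### 2.1 Linear-Quadratic Bayes-Adaptive MDP

A latent model $\phi\in\Phi$, with $|\Phi|=M$, is drawn once from a prior $b$. The main example is
$$s_{t+1}=A_{\phi,t}s_t+B_{\phi,t}a_t+\nu_t,\qquad \nu_t\sim N(0,I),\tag{1}$$
with an observed state and a convex quadratic cost.

We use a more general form that needs less notation. List the scalar coordinates of all actions and observations in chronological order, as *slots* $1,\dots,n$. At slot $t$ the agent chooses $u_t$, which must be $0$ unless $t$ is an action slot. It then sees
$$y_t=\mu_\phi(u,y)_t+\nu_t,\qquad \nu\sim N(0,I_n).$$
The map $\mu_\phi$ is affine and *causal*: its $t$-th entry depends only on earlier slots. It vanishes at action slots, where $y_t$ is just a private random number.

The cost is $|z_\phi|^2$, where $z_\phi$ is an affine function of the trajectory. Solving for $y$ gives
$$z_\phi=T_\phi u+D_\phi\nu+c_\phi .$$
By padding we may assume $z_\phi\in\mathbb R^n$. All coefficients are rational and are part of the input.

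Let $J(\pi)=\sum_\phi b_\phi\,\mathbb E^\pi_\phi|z_\phi|^2$, and let $J^*$ be its infimum over all randomized, history-dependent policies.

### 2.2 Comparison of Bayes-Optimality and Regret

Regret bounds for linear-quadratic control (Abbasi-Yadkori and Szepesvári 2011) compare a learner with a controller that knows the model. They give a cost ratio near one only when learning accounts for a small part of the cost. Minimax adaptive control (Rantzer 2021) bounds a worst-case gain.

Our benchmark is $J^*$ on each instance. This includes instances where probing accounts for much of the cost, and instances where the model is never identified.

### 2.3 Related Work

Multiple-model adaptive control averages the models' controllers under the posterior (Deshpande, Upadhyay and Lainiotis 1973). It ignores the effect of actions on information (Bar-Shalom and Tse 1974). Dynamic programming captures this effect; see Wang, Li and Hjalmarsson (2026) for a recent analysis. Its general implementations are exponential in the dimension, as with Bayes-CPACE, or in the horizon, as with sparse sampling (Kearns, Mansour and Ng 2002).

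The closest algorithms optimize a tree of trajectories (Qiu, Zhao and Baker 2019; Arcari et al. 2020; Phiquepal and Toussaint 2026). They rely on local optimization or simplified belief dynamics. Kong and Indelman (2026) give performance bounds for open-loop simplifications of POMDPs. Krylov (1999) bounds the loss from piecewise constant controls in regular diffusions. We know of no earlier $(1+\epsilon)$-approximation for our problem that is polynomial in both dimension and horizon.

We borrow several ideas:

- Affine feedback on past noise is a standard parametrization (Goulart, Kerrigan and Maciejowski 2006).
- De, Diakonikolas and Servedio (2014) split Gaussian quadratic forms into low-rank and regular parts, in a setting without control.
- Our simulation step is a vector form of the online Gaussian splitting of Smith and Thakurta (2022). It also resembles the insider's strategy of Kyle (1985).
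- Ultraproduct proofs of regularity statements follow Elek and Szegedy (2012).

We use the following result, which builds on Barvinok (1993) and Grigoriev and Pasechnik (2005).

**Theorem 2.1 (Bienstock 2016, Theorem 1.3).** *Fix $p$. Given $p$ rational quadratic inequalities, at least one of them strictly convex, and a tolerance $0<\tau<1$, one can either certify infeasibility or find a point that violates each inequality by at most $\tau$. The time is polynomial in the input size and $\log(1/\tau)$.*

## 3 DualTree: Planning Without a Cover

### 3.1 Definitions and Assumptions

**Assumption 3.1 (Bounded Gain).** For every $\phi$, we have $b_\phi\ge1/\kappa$, $\|T_\phi\|\le\kappa$, and $|u|\le|z_\phi|$ on every trajectory.

In particular $M\le\kappa$. For (1) with cost $\sum_t(|s_t|^2+|a_t|^2)$, the last two conditions ask only for a bounded $\ell_2$ gain from actions to states. For example, $\|A_{\phi,t}\|\le0.9$ and $\|B_{\phi,t}\|\le1$ suffice in every dimension and at every horizon. Discounting can be absorbed into time-varying coefficients.

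If the idle policy $u=0$ has zero cost, it is optimal. Otherwise we rescale $u$ and $z$ by a common factor so that its cost lies in $[1/4,1]$. Put $\zeta_\phi=D_\phi\nu+c_\phi$. Since $|\zeta_\phi|\le(1+\kappa)|z_\phi|$,
$$\mathbb E|\zeta_\phi|^2\le\kappa,\qquad \frac1{4(1+\kappa)^2}\le J^*\le1.\tag{2}$$
An additive approximation therefore suffices.

The first three definitions handle models that can be told apart at almost no cost.

**Definition 3.1 (Schedule).** A schedule consists of strictly refining partitions $\mathcal P_0=\{\Phi\},\mathcal P_1,\dots,\mathcal P_k$ and times
$$0=s_0\le s_1<t_1\le s_2<\dots<t_k\le s_{k+1}=n.$$
*Stage* $m$ is the interval $(s_m,s_{m+1}]$. *Gap* $m$ is the open interval $(s_m,t_m)$. The projection that zeroes all gaps is $\Pi$.

During stage $m$, the *proxy* of $\phi$ is the first element of its block in $\mathcal P_m$. Let $w$ be the residual $y-\mu_{\rm proxy}(u,y)$. In model $\phi$ we then have $\nu=w-d_\phi(u,w)$ for a causal affine map $d_\phi$. We call $(u,w)$ the *proxy coordinates* of $\phi$.

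**Definition 3.2 (Reduced Problem).** A vector $w\sim N(0,I_n)$ is revealed slot by slot. A reduced policy produces $e=(u^\phi)_{\phi\in\Phi}$, where $e_t$ depends on $w_{<t}$ and private randomness. It obeys two constraints:

- Each $u^\phi$ is supported on the action slots outside the gaps.
- If $\phi,\psi$ share a block of $\mathcal P_m$, then $u^\phi=u^\psi$ on $[1,s_{m+1}]$.

Define
$$d^\circ_\phi=\Pi d_\phi(u^\phi,\Pi w),\qquad z^\circ_\phi=T_\phi u^\phi+D_\phi(\Pi w-d^\circ_\phi)+c_\phi,\qquad Z_\phi=e^{\langle d_\phi^\circ,w\rangle-|d_\phi^\circ|^2/2}.$$
The *reduced cost* is $\sum_\phi b_\phi\mathbb E[Z_\phi|z_\phi^\circ|^2]$. We stack the $2M$ *signals* as
$$Y=(d_\phi^\circ,z_\phi^\circ)_\phi=Te+Dw+c .$$

Weighting by $Z_\phi$ defines the *reduced law* of $\phi$. Under it, $w-d_\phi^\circ$ is standard Gaussian.

**Definition 3.3 (Deployment).** For each $m$ and each $\phi,\psi$ in different blocks of $\mathcal P_m$, write
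$$P_{t_m}(\mu_\phi-\mu_\psi)=\bar Fu+\bar Gw+\bar g\tag{3}$$
in the proxy coordinates of $\phi$. Choose a unit action vector $\hat u$ with $|\bar F\hat u|\ge\|\bar F\|/2$. The *probe* $\chi$ is the sum of these vectors, with independent $N(0,\alpha^2)$ coefficients.

To deploy a reduced policy, maintain a current block, initially $\Phi$.

- At slot $t_m$, move to the block of $\mathcal P_m$ containing the maximum-likelihood model in the current block. If $t_m$ is an observation slot, first read its observation.
- Feed the reduced policy the current proxy's residuals outside the gaps, and fresh Gaussian noise inside them.
- Play $u^\phi+\chi$, for any $\phi$ in the current block.

We now describe the reduced policies that we search. Let $V$ have as its rows the top $r$ right singular vectors $v_1,\dots,v_r$ of $D$, padded with zeros if $r>n$. Put $q=M+r$.

**Definition 3.4 (Design).** Fix a depth $R$ and a finite partition of $\mathbb R^q$ into *cells*. A *leaf* $\ell$ is a sequence of $R$ cells. Each leaf divides the slots into $R$ consecutive, possibly empty, *epochs*. The interval of epoch $h$ depends only on the first $h-1$ cells, which form a *node*.

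A design gives each leaf a vector $\omega^\ell\in\mathbb R^r$, a control, a nominal disturbance and nominal signals:
$$e^\ell=\bar e^\ell+\tilde e^\ell,\qquad x^\ell=\bar x^\ell+\tilde x,\qquad Y^\ell=Te^\ell+x^\ell .$$
The *coherent part* $(\bar e^\ell,\bar x^\ell)_\ell$ is deterministic. The *diffuse part* $((\tilde e^\ell)_\ell,\tilde x)$ equals $Kw$ plus an independent centered Gaussian vector drawn in advance. We require:

- Both $\bar e^\ell$ and $\tilde e^\ell$ satisfy the two constraints of Definition 3.2.
- During epoch $h$, they and the $d$-components of $\bar x^\ell$ depend only on the current node.
- The blocks of $K$ that produce $\tilde e^\ell$ and the $d$-components of $\tilde x$ are strictly lower triangular.

To execute a design, play the current node's control. Let $a_t\in\mathbb R^q$ list the $t$-th entries of the nominal $d$-signals and of $v_1,\dots,v_r$. At the end of the epoch, compute
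$$\xi=A\sum_{t\in\text{epoch}}a_tw_t+A'g,$$
and branch on the cell containing $\xi$. Here $g$ is fresh standard Gaussian noise, and $A,A'$ are $q\times q$ matrices stored at the node. If some $|u^\phi|$ is about to exceed a given *cap*, set all further controls to zero.

**Definition 3.5 (Statistics).** The *coherent statistics* are:

- the inner products, over each epoch of each leaf, among $v_1,\dots,v_r$ and the $\mathbb R^n$-valued components of $\bar e^\ell$ and $T\bar e^\ell+\bar x^\ell$;
- the errors $|\bar x^\ell-c-DV^\top\omega^\ell|^2$.

The *diffuse statistics* are:

- the expected inner products, over each epoch of each leaf, among the components of $\tilde e^\ell$ and $T\tilde e^\ell+\tilde x$;
- the error $\mathbb E|\tilde x-D(I-V^\top V)w|^2$.

The number of statistics does not depend on $n$.

### 3.2 Algorithm

**Algorithm 1: DualTree at level $j$.**

1. Enumerate:
   - all schedules, and all $r,R\le j$;
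   - for each $i\le j$, the partition into cubes of side $1/i$ filling $[-i,i]^q$, together with one outer cell;
   - all assignments of epochs to nodes;
   - all values in $\frac1j\mathbb Z\cap[-j,j]$ for $\alpha$, the cap, a number $\eta$, the entries of every $\omega^\ell,A,A'$, and a target for each statistic.
2. For each choice, seek a coherent part of squared norm at most $j$ whose statistics are within $1/j$ of their targets.
3. Seek a diffuse part with covariance $S\preceq\eta I$ whose statistics are within $1/j$ of their targets.
4. If both searches succeed up to a further tolerance $1/j$, record the deployed design as a candidate. Also record the idle policy.
5. Estimate each candidate's cost to within $1/j$ by simulation, and return the best.

For fixed $j$ and $\kappa$, Step 1 has polynomially many choices. Step 2 is an instance of Theorem 2.1. Step 3 is a bounded semidefinite program, because its statistics are affine in $(K,S)$ and $S\succeq KK^\top$ is a Schur complement constraint.

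In Step 5, the costs have variance bounded in terms of $j$ and $\kappa$. Median-of-means estimates therefore all succeed with probability $1-\beta$, using a number of simulations polynomial in $n$ and $\log(1/\beta)$.

Singular vectors, Gaussian samples and arithmetic on observations are computed to polynomially many bits. This contributes only $o(1)$ errors below.

### 3.3 Analysis of Approximation Error

We analyze a *sequence* of instances, indexed by the level $j$, that satisfy Assumption 3.1 with one $\kappa$. Limits are taken along a nonprincipal ultrafilter, and inequalities hold on a set of indices in that ultrafilter.

A quantity is *fixed* if it does not depend on $j$, and *finite* if its limit is finite. A *time* is a sequence of slots. The *size* of an affine map $(u,w)\mapsto Fu+Gw+g$ is
$$\|F\|+\|G\|_F+|g|.$$
The three lemmas below are proved in the supplementary material.

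**Lemma 3.1 (Bounded Actions).** *For fixed $\epsilon>0$, there are a fixed integer $U$ and a policy $\pi$ such that $|u|\le U$ always and $J(\pi)\le J^*+\epsilon$.*

Next we remove the information that a negligible probe can buy.

**Lemma 3.2 (Reduction to Bounded Information).** *Let $\pi$ satisfy $|u|\le U$, and fix $\epsilon>0$. There are a schedule and a multiple $\alpha\in(0,1]$ of $1/j$ for which the signals have finite size and the following hold.*

1. *Some reduced policy with all $|u^\phi|\le U$ has reduced cost at most $J(\pi)+\epsilon$.*
2. *Deploying any reduced policy with all $|u^\phi|\le U+1$ costs at most its reduced cost plus $\epsilon$.*

Call a sequence of designs *regular* if:

- $r$, $R$, the cells and the cap are fixed;
- its coherent part, statistics and parameters $\omega^\ell,A,A'$ are finite;
- its diffuse covariance satisfies $\|S\|=o(1)$.

Two regular sequences *match* if they have the same $r$, $R$, cells, epochs and cap, and their statistics and parameters have the same limits.

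**Lemma 3.3 (Bounded Trees Suffice).** *Suppose the signals have finite size. Let $e$ be a reduced policy with all $|u^\phi|\le U$, and fix $\epsilon>0$. There is a regular sequence of designs with cap $U+1$ such that every matching sequence has reduced cost at most that of $e$ plus $\epsilon$.*

**Theorem 3.1 (DualTree is an Approximation Scheme).** *For every $\kappa\ge1$ and $\epsilon>0$ there is a level $j$ with the following property. On every instance satisfying Assumption 3.1, DualTree at level $j$ runs in time polynomial in the input size and $\log(1/\beta)$. With probability at least $1-\beta$, it returns a polynomial-time controller $\hat\pi$ with*
$$J(\hat\pi)\le(1+\epsilon)J^*.$$

*Proof.* Fix $\epsilon'>0$. Suppose that for infinitely many $j$ there is an instance on which every level-$j$ candidate costs more than $J^*+5\epsilon'$. Take a nonprincipal ultrafilter on these indices. Apply Lemmas 3.1, 3.2 and 3.3, in that order, with accuracy $\epsilon'$.

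Round the parameters of the resulting design to multiples of $1/j$. Then round its statistics to obtain targets, and round $\|S\|$ up to obtain $\eta=o(1)$. Step 1 enumerates this choice for large $j$. The design itself shows that Steps 2 and 3 are feasible.

The designs that these steps return form a matching sequence. Their deployed cost is at most $J^*+4\epsilon'$, which is a contradiction.

Hence, for all large $j$, every instance has a candidate of cost at most $J^*+5\epsilon'$. Step 5 loses at most $2/j$. The lower bound in (2) converts this to a relative error. ∎

### 3.4 Analysis of the Dependence on Accuracy

The accuracy has to be fixed. The optimal probe can have a prescribed magnitude and a free sign, and these signs can encode a hard problem.

**Proposition 3.1 (No Fully Polynomial Scheme).** *There is a constant $C$ such that approximating $J^*$ within a factor $1+n^{-C}$ is NP-hard, even when $M=2$ and $\kappa=4$.*

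## 4 Discussion

With a bounded number of linear-quadratic latent MDPs of bounded gain, Bayes-optimal control has no curse of dimensionality at fixed accuracy. The proof also identifies a sufficient controller class: bounded trees of affine feedback laws, together with a small identifying probe.

The result settles a complexity question and does not yet give a practical solver. We prove that a sufficient level $j(\kappa,\epsilon)$ exists, but give no bound on it. We also assume known candidate matrices and a common noise covariance. Natural next steps are an explicit exponent, model-dependent covariances, and families of plants whose gain is unbounded.

## 5 Supplementary Material

We use three elementary facts.

**(F1) Subdivision.** Give the slots nonnegative weights with finite total, and fix $\theta>0$. Any interval can be subdivided by a fixed number of times so that the weight strictly between consecutive times is at most $\theta$. To do this, scan the interval and cut whenever the accumulated weight exceeds $\theta$.

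**(F2) Change of noise.** Let $\delta=Fu+G\nu+g$ be causal with finite size, and put $w=\nu+\delta$. Then $\nu=w-d(u,w)$, where $d$ is causal with finite size. Consequently, an affine map has finite size in $(u,\nu)$ exactly when it has finite size in $(u,w)$.

This follows from Carleman's inequality, whose proof here is short. Since $G$ is strictly triangular, $\det(I+G)=1$ and $\|I+G\|_F^2=n+\|G\|_F^2$. The singular values of $I+G$ therefore satisfy
$$\sum_i(\sigma_i^2-1-\ln\sigma_i^2)=\|G\|_F^2 .$$
Every term is nonnegative, so $\|(I+G)^{-1}\|^2\le e^{1+\|G\|_F^2}$. Finally, $d=(I+G)^{-1}(Fu+Gw+g)$.

**(F3) Change of drift.** Suppose that, given the past, $w_t\sim N(d_t,1)$ under one law and $w_t\sim N(d'_t,1)$ under another, with all other randomness generated identically. Their KL divergence is $\frac12\mathbb E|d-d'|^2$, with the expectation under the first law. If it is small, the laws are close in total variation. If it is finite, events of probability $o(1)$ under the second law have probability $o(1)$ under the first.

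### 5.1 Proof of Lemma 3.1

Assume $\epsilon\le1$, and take $\pi$ with $J(\pi)\le J^*+\epsilon/2\le2$. Let $\pi_U$ follow $\pi$ until the next action would make the total norm exceed $U$, and play zero afterwards. Couple the policies with the same randomness. Write $u,z$ for the run of $\pi$, and $z'$ for that of $\pi_U$.

If $|u|\le U$, then $z'=z$. In all cases $|z'|\le|z|+\kappa|u|\le(1+\kappa)|z|$. If $|u|>2\kappa U$, then
$$|z'|^2\le2\kappa^2U^2+2|\zeta|^2\le|z|^2+2|\zeta|^2.$$
Therefore
$$J(\pi_U)-J(\pi)\le(1+\kappa)^2\,\mathbb E\big[|z|^2;\,U<|u|\le2\kappa U\big]+2\,\mathbb E\big[|\zeta|^2;\,|u|>U\big].$$

The second term tends to zero uniformly as $U\to\infty$, because $\mathbb E|\zeta|^4\le3\kappa^2$ and $\Pr(|u|>U)\le2/U^2$. Among any $k$ consecutive powers of $2\kappa$, one choice of $U$ makes the first term at most $2(1+\kappa)^2/k$. Take a sufficiently long fixed list of sufficiently large powers, and bound them all by one integer. ∎

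### 5.2 Proof of Lemma 3.2

**Partitions.** Let $\delta_{\phi\psi}(u,\nu)$ be $\mu_\phi-\mu_\psi$, evaluated on the trajectory of model $\phi$. The residual of model $\psi$ on this trajectory is $\nu+\delta_{\phi\psi}$.

For a time $t$, write $\phi\sim_t\psi$ if $P_t\delta_{\phi\psi}$ has finite size. By (F2), this relation is symmetric and transitive. Its partitions refine as $t$ increases. List the distinct ones as $\mathcal P_0,\dots,\mathcal P_k$. Say that $t$ is in *phase* $m$ if its partition is $\mathcal P_m$.

**Gaps.** We choose the gaps backwards, starting with $s_{k+1}=n$. Suppose the later gaps have been chosen, with $s_{m+1}$ in phase $m$.

Let $\lambda$ be the stage-$m$ proxy of $\phi$. Define $d_\phi^{(m)}=F_\phi^{(m)}u+G_\phi^{(m)}w+g_\phi^{(m)}$ like $d_\phi$, but using $\lambda$ on all of $[1,s_{m+1}]$. In the coordinates $(u,\nu)$, this map is a concatenation of boundedly many pieces of finite size. By (F2), it has finite size.

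Let the fixed number $B_m\ge1$ bound the sizes of $d_\phi^{(m)}$ and $P_{s_{m+1}}\delta_{\phi\lambda}$ for all $\phi$. Give each slot $t\le s_{m+1}$ the weight
$$\sum_\phi\Big(\mathbb E^\pi_\phi\big[u_t^2+(\delta_{\phi\lambda})_t^2\big]+|\text{column }t\text{ of }G_\phi^{(m)}|^2+|\text{column }t\text{ of }D_\phi|^2\Big).$$
The total is finite.

Fix a small $\theta>0$. Apply (F1), with threshold $(\theta/B_m)^2$, between a time in phase $m-1$ and $s_{m+1}$. Some consecutive subdivision times lie in phases $m-1$ and $m$. Call them $s_m$ and $t_m$.

This defines the schedule. The map $d_\phi=d_\phi^{(0)}$ has finite size, and so do the signals.

Fix $\phi$, write $d=d_\phi=Fu+Gw+g$, and let $Q_m$ project onto gap $m$. By causality, the columns of $F$ and $G$ after $s_m$ do not depend on earlier proxies. They agree with the columns of $F_\phi^{(m)}$ and $G_\phi^{(m)}$. Thus
$$\|FQ_m\|\le B_m,\qquad\|GQ_m\|_F\le\theta/B_m,\qquad\|D_\phi Q_m\|_F\le\theta/B_m.\tag{4}$$
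Also $Q_md=Q_m\delta_{\phi\lambda}$. Under $\pi$, both $Q_mu$ and $Q_md$ have $L^2$ norm at most $\theta/B_m$. In the rest of this proof, constants in $O(\theta)$ depend only on $U$ and $\kappa$.

**Part 1.** Generate observations from $w$ using the proxies of $\phi$, and run $\pi$ on them. Let $u$ be its actions and put $u^\phi=\Pi u$. Use the same private randomness for every $\phi$. Models in one block of $\mathcal P_m$ have the same proxies through $s_{m+1}$, so this defines a reduced policy.

In the true model $\phi$, the residual $w=\nu+d$ has drift $d$. We have
$$d-d^\circ_\phi=(I-\Pi)d+\Pi F(I-\Pi)u+\Pi G(I-\Pi)(\nu+d),$$
$$z_\phi-z^\circ_\phi=T_\phi(I-\Pi)u+D_\phi(I-\Pi)\nu+D_\phi\Pi(d_\phi^\circ-d).$$
Both are $O(\theta)$ in $L^2$, by (4) and the bounds following it. By (F3), the true and reduced laws differ by $O(\theta)$ in total variation.

The fourth moments of $|z_\phi|$ under the true law, and of $|z_\phi^\circ|$ under the reduced law, are bounded in terms of $U$ and $\kappa$. Hence the two costs differ by at most $\epsilon$ when $\theta$ is small.

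**Part 2.** Choose $\alpha=o(1)$ such that $\alpha\|\bar F\|\to\infty$ for each matrix in (3) whose norm is infinite. Rounding $\alpha$ up to a positive multiple of $1/j$ preserves both properties.

First suppose that deployment is told the correct blocks. In model $\phi$, it plays $u=u^\phi+\chi$. The vector fed to the reduced policy has drift $\Pi d$, and
$$\Pi d-d_\phi^\circ=\Pi F\chi+\Pi G(I-\Pi)(\nu+d),$$
$$z_\phi-z_\phi^\circ=T_\phi\chi+D_\phi(I-\Pi)\nu+D_\phi(d_\phi^\circ-\Pi d).$$
The probe terms are $o(1)$ in $L^2$. For any capped policy, $Q_md=Q_m\delta_{\phi\lambda}$ has $L^2$ norm $O(B_m)$. By (4), both differences are $O(\theta)$ in $L^2$. As in Part 1, the costs differ by at most $\epsilon/2$ for small $\theta$.

It remains to show that, on this run, maximum likelihood selects the correct blocks with probability $1-o(1)$. Let $\psi$ lie outside the block of $\phi$ in $\mathcal P_m$. Let $\delta$ be the vector in (3). As an affine map it has infinite size, by (F2).

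Consider the reference law in which $w$ is standard Gaussian and independent of $\chi$. Under this law, $(u^\phi,w)$ is independent of $\chi$. There are two cases.

- If $\|\bar F\|$ is infinite, condition on everything except the coefficient of $\hat u$. Gaussian anti-concentration gives $|\delta|\to\infty$ in probability.
- Otherwise $\bar Fu$ is bounded in probability, and $\bar Gw+\bar g$ is Gaussian with infinite second moment. If $\|\bar G\|$ is infinite, use anti-concentration again. If it is finite, $|\bar Gw+\bar g|$ has finite variance and infinite mean. Either way, $|\delta|\to\infty$ in probability.

Since $\mathbb E_\phi|d|^2$ is finite, (F3) transfers this conclusion to the true law.

The log-likelihood ratio of $\psi$ to $\phi$ is $\mathcal L=-\langle\delta,\nu\rangle-|\delta|^2/2$. Since $\delta$ is predictable, $\mathbb E_\phi e^{\mathcal L/2+|\delta|^2/8}=1$. For every fixed $x$,
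$$\Pr\nolimits_\phi(\mathcal L\ge0)\le e^{-x/8}+\Pr\nolimits_\phi(|\delta|^2<x).$$
The error probability is therefore $o(1)$. The actual controller also has bounded fourth moments, so these errors change its cost by $o(1)$. ∎

### 5.3 Proof of Lemma 3.3

We first simulate the given policy on private noise, steered by boundedly many messages. We then extract its linear response to that noise, and apply the same response to the real noise.

#### Step 1: A bounded objective

Define
$$f=\sum_\phi b_\phi\min(Z_\phi,L)\min(|z_\phi^\circ|^2,L).$$
This is a bounded continuous function of the tuple
$$\big(\langle d_\phi^\circ,w\rangle,\ |d_\phi^\circ|,\ |z_\phi^\circ|\big)_{\phi\in\Phi}.\tag{5}$$

Consider policies with cap $U+1$. Under the reduced law of $\phi$, the moments $\mathbb E|z_\phi^\circ|^4$ and $\mathbb E|d_\phi^\circ|^2$ are uniformly bounded, the latter by (F2). So is $\mathbb E|\ln Z_\phi|$.

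The clipping error is at most the prior average of $\mathbb E[|z_\phi^\circ|^2;\ Z_\phi>L\text{ or }|z_\phi^\circ|^2>L]$ under these laws. Fix $L$ so that this is at most $\epsilon/2$. It now suffices to compare $\mathbb Ef$ under standard Gaussian $w$.

Fix a small $\theta>0$. Constants in $O(\theta)$ below may depend on $L$, $U$, $\kappa$ and the size of the signals. They do not depend on the parameters chosen next.

#### Step 2: The diffuse part of the noise

Sequences of vectors with finite norm, modulo sequences of norm $o(1)$, form a Hilbert space $\mathbf H$, the ultraproduct. Sequences of $n\times n$ matrices form a Hilbert space $\mathbf F$ in the same way under the Frobenius norm. Let $\mathbf B\subseteq\mathbf F$ be the closed subspace of elements with operator norm $o(1)$.

Let $\operatorname{low}(K)$ be the strictly lower triangular part of $K$. We claim that $\operatorname{low}$ maps $\mathbf B$ into itself.

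Apply (F1), with any fixed threshold $\tau$, to the squared row norms of $K$. The subdivision times and the intervals between them form a fixed number of blocks. The part of $\operatorname{low}(K)$ below the block diagonal is a fixed sum of submatrices of $K$, so its operator norm is $o(1)$. Its block diagonal part has operator norm at most $\sqrt\tau$, since singleton blocks contribute zero. This proves the claim.

Since $\operatorname{low}$ is an orthogonal projection preserving $\mathbf B$, it commutes with the projection onto $\mathbf B$.

We treat the stacked matrix $D$ block by block. As $r\to\infty$, the elements $D(I-V^\top V)$ form a Cauchy sequence, because the limiting squared singular values are summable. Their operator norms are at most $\|D\|_F/\sqrt r$. Their limit $D'$ thus lies in $\mathbf B$.

The difference $D-D'$ is a limit of elements of fixed rank, and these are orthogonal to $\mathbf B$. Hence $D'$ is the projection of $D$ onto $\mathbf B$. In particular, its $d$-blocks can be taken strictly lower triangular. Fix $r$ such that
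$$E:=D(I-V^\top V)-D'\quad\text{satisfies}\quad\|E\|_F\le\theta^2.\tag{6}$$

#### Step 3: A simulation steered by few messages

For a run of the given policy, let $a_t\in\mathbb R^q$ list the $t$-th entries of all $d_\phi^\circ$ and $v_i$. Fix $\Lambda$ with $\Pr(\sum_t|a_t|^2>\Lambda)\le\theta^2$. Put
$$\rho=\frac{\theta^4}{4q},\qquad R=\lceil2\Lambda/\rho\rceil+1 .$$

Take independent $\hat w\sim N(0,I_n)$, $\Theta_0\sim N(0,\rho I_q)$ and messages $\xi_1,\dots,\xi_R\sim N(0,I_q)$. We run the policy on a vector $\tilde w$ constructed as follows. Start with $\Theta=\Theta_0$ and $C=\rho I$. At slot $t$ of epoch $h<R$:

1. Compute $e_t$ and $a_t$ from $\tilde w_{<t}$. Let $\Gamma_h$ be the sum of $aa^\top$ over the epoch so far, including slot $t$.
2. If $\operatorname{tr}\Gamma_h>\rho/2$ or $t=n$, make $t$ the last slot of the epoch. Add $\Gamma_h^{1/2}\xi_h$ to $\Theta$, and add $\Gamma_h$ to $C$.
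3. With $\gamma_t=a_t^\top C^{-1}a_t$, set
$$\tilde w_t=a_t^\top C^{-1}\Theta+\sqrt{1-\gamma_t}\,\hat w_t,\qquad\Theta\leftarrow\Theta-a_t\tilde w_t,\qquad C\leftarrow C-a_ta_t^\top.$$

Epoch $R$ contains all remaining slots and uses $\tilde w_t=\hat w_t$. Let $\Gamma_R$ be its sum of $aa^\top$.

After each slot $C\succeq(\rho/2)I$, and after each epoch $h<R$ we have $C=\rho I$. Hence $\gamma_t<1$ and $\gamma_t\le2|a_t|^2/\rho$.

Given the simulated past, $\Theta\sim N(0,C)$. Operation 2 preserves this property. In operation 3, $\tilde w_t$ has variance one and covariance $a_t$ with $\Theta$. It is therefore independent of $\Theta-a_t\tilde w_t$, which has covariance $C-a_ta_t^\top$.

By induction, $\tilde w$ is exactly standard Gaussian. Moreover,
$$\mathbb E|\tilde w-\hat w|^2\le2\,\mathbb E\sum_t\gamma_t\le\frac4\rho\,\mathbb E\sum_t|a_t|^2,\tag{7}$$
which is finite.

Put $N=\sum_ta_t\tilde w_t$. If $\sum_t|a_t|^2\le\Lambda$, then epoch $R$ is empty and
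$$N-\sum_h\Gamma_h^{1/2}\xi_h=\Theta_0-\Theta_{\rm final}.$$
The right side has second moment at most $4\rho q=\theta^4$.

Choose one of the algorithm's cell partitions so that the cubes have diameter at most $\theta/\sqrt{R\Lambda}$ and the outer cell has Gaussian mass at most $\theta^2/R$. For each $h$ and each cell, independently draw one message from the Gaussian conditioned on that cell.

For every leaf $\ell$, run the simulation with that leaf's messages. Use the same $\hat w$, $\Theta_0$ and private randomness on all leaves. Leaves that share a node at epoch $h$ have the same intervals, controls and vectors $a_t$ through that epoch.

Let $p_\ell$ be the product of the Gaussian masses of the leaf's cells. A leaf drawn with these probabilities has the law of the original simulation. Call a leaf *good* if it avoids the outer cell and
$$\sum_t|a_t|^2\le\Lambda,\qquad\Big|N^\ell-\sum_h\Gamma_h^{1/2}\xi_h\Big|\le\theta,\qquad|E\tilde w^\ell|\le\theta.\tag{8}$$
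The expected total weight of bad leaves is at most $4\theta^2$.

Let $f_\ell$ be the value of $f$ on leaf $\ell$, and let $f_0$ be the given policy's expected value of $f$. By Markov's inequality, with probability bounded away from zero,
$$\sum_\ell p_\ell f_\ell+\frac1\theta\sum_{\ell\text{ bad}}p_\ell\le f_0+5\theta.\tag{9}$$
There are boundedly many leaves, and each $p_\ell$ is fixed and positive. Using (7), we can also impose fixed bounds on $|D\hat w|$, $|V\hat w|$ and every $|\tilde w^\ell-\hat w|$, while keeping the probability bounded away from zero. Call this event $\mathcal E$.

#### Step 4: Extracting a causal linear response

Choose a countable family $\mathbf K_0$ of matrix sequences representing elements of $\mathbf B$. Let it contain the blocks of $D'$ and be closed under:

- rational linear combinations and $\operatorname{low}$;
- left multiplication by the blocks of $T$, their transposes, and the projection onto the permitted action slots;
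- the maps $K\mapsto P_sK$ and $K\mapsto P_{s-1}K$, where $s$ ranges over one subdivision (F1) of the squared row norms of $K$ for each positive rational threshold.

This family is deterministic. For $K,K'\in\mathbf K_0$, each block $D_\ast$ of $D$, and each block $c_\ast$ of $c$, the following tend to zero in probability:
$$\langle K\hat w,K'\hat w\rangle-\langle K,K'\rangle_F,\qquad\langle K\hat w,D_\ast\hat w\rangle-\langle K,D_\ast\rangle_F,\tag{10}$$
$$|D_\ast^\top K\hat w|,\qquad\langle c_\ast,K\hat w\rangle,\qquad\langle v_i,K\hat w\rangle,\tag{11}$$
$$\langle u^{\ell,\phi},(K-\operatorname{low}K)\hat w\rangle.\tag{12}$$
Here $u^{\ell,\phi}$ is the simulated control on leaf $\ell$.

The expressions in (10) and (11) have second moments bounded by a finite multiple of $\|K\|^2$. For (12), the entry $u_t^{\ell,\phi}$ depends on $\hat w$ only through $\hat w_{<t}$, and $K-\operatorname{low}K$ is upper triangular. The expression is thus a martingale sum, with second moment at most $U^2\|K-\operatorname{low}K\|^2=o(1)$.

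List these countably many conditions, each with every positive rational tolerance. At index $j$, choose an outcome in $\mathcal E$ that satisfies the longest possible initial segment of the first $j$ conditions. Then all the limits (10)–(12) hold for the chosen outcomes.

From now on, the simulated tree and its epochs are deterministic. By (9), its bad leaves have total weight $O(\theta)$.

By (10), the map $K\mapsto K\hat w$ extends to a linear isometry
$$\mathcal J:\mathbf K\to\mathbf H,\qquad\mathbf K=\overline{\mathbf K_0}.$$
It commutes with the left multiplications in the second item above.

It also commutes with $P_t$ for *every* time $t$, including the chosen epoch boundaries. To see this, take $K\in\mathbf K_0$ and consecutive subdivision times $s\le t<s'$ for a threshold $\tau$. In the limit,
$$\|(P_t-P_s)K\|_F\le\sqrt\tau,\qquad|(P_t-P_s)K\hat w|\le|(P_{s'-1}-P_s)K\hat w|\le\sqrt\tau .$$
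Letting $\tau\to0$ gives $P_tK\in\mathbf K$ and $\mathcal JP_tK=P_t\mathcal JK$. Continuity extends this to $\mathbf K$.

The range of $\mathcal J$ is invariant under all these operators and their transposes. The orthogonal projection onto it therefore commutes with them. Decompose
$$u^{\ell,\phi}=\bar u^{\ell,\phi}+\mathcal JK^{\ell,\phi},\qquad\bar u^{\ell,\phi}\perp\operatorname{range}\mathcal J .$$

By (12), $K^{\ell,\phi}$ is orthogonal to $K-\operatorname{low}K$ for every $K\in\mathbf K$. Taking $K=K^{\ell,\phi}$ shows that it is strictly lower triangular in the limit.

Next, (10), (11) and the bound on $|\tilde w^\ell-\hat w|$ give
$$\langle c_\ast+D_\ast\tilde w^\ell,\mathcal JK\rangle=\langle D_\ast,K\rangle_F=\langle D'_\ast,K\rangle_F\qquad(K\in\mathbf K).$$
Thus $c+D\tilde w^\ell=\bar x^\ell+\mathcal JD'$, where each block of $\bar x^\ell$ is orthogonal to the range. The $v_i$ are orthogonal to the range as well.

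Define a design by
$$\bar e^\ell=(\bar u^{\ell,\phi})_\phi,\qquad\tilde e^\ell=(K^{\ell,\phi}w)_\phi,\qquad\tilde x=D'w,\qquad\omega^\ell=\lim V\tilde w^\ell,$$
with $\bar x^\ell$ as above.

The support and consistency constraints hold in the limit, because the projection commutes with the coordinate projections that define them. There are boundedly many such constraints. Zeroing and copying entries makes them exact, at a change of $o(1)$. Applying $\operatorname{low}$ does the same for causality. The diffuse covariance has norm $o(1)$.

Orthogonality now gives the key identity. On every epoch of every leaf, for any two of the controls, signals and vectors $v_i$,
$$\text{simulated inner product}=\text{coherent statistic}+\text{diffuse statistic}+o(1).\tag{13}$$
The diffuse term is zero for pairs involving a $v_i$.

Since $D'(\tilde w^\ell-\hat w)=o(1)$, we also have
$$\bar x^\ell-c-DV^\top\omega^\ell=E\tilde w^\ell+o(1),\qquad\mathbb E|\tilde x-D(I-V^\top V)w|^2\le\theta^4.\tag{14}$$

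At each node, let $\Gamma$ be the limit of its simulated matrix $\Gamma_h$. Take $A$ to be the pseudoinverse of $\Gamma^{1/2}$, and $A'$ the projection onto $\ker\Gamma$. With cap $U+1$, this completes a regular sequence of designs.

#### Step 5: Executing any matching design

Run a matching design on fresh standard Gaussian $w$. On each fixed leaf, its controls and nominal signals are jointly Gaussian. They have finite second moments and covariance norm $o(1)$. Their inner products therefore have variance $o(1)$.

By (13), these inner products converge in probability to the simulated ones, simultaneously on all leaves. In particular, the cap is reached with probability $o(1)$, and we may ignore that event.

At a given node, let $N_h=\sum_{t\in\text{epoch}}a_tw_t$, using the nominal vectors $a_t$. These vectors are predictable, and $\sum a_ta_t^\top\to\Gamma$ in probability. Stop them before their accumulated trace exceeds $\operatorname{tr}\Gamma+1$; this changes them with probability $o(1)$. For fixed $\lambda\in\mathbb R^q$,
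$$\mathbb E\Big[\exp\Big(\mathrm i\lambda^\top N_h+\tfrac12\sum_t(\lambda^\top a_t)^2\Big)\,\Big|\,\text{past before the epoch}\Big]=1 .$$
It follows that $N_h$ is asymptotically $N(0,\Gamma)$ and independent of that past.

The branching vectors $\xi'_h=AN_h+A'g$ are therefore asymptotically independent standard Gaussians, and $N_h-\Gamma^{1/2}\xi'_h\to0$ in probability. Cell boundaries have measure zero. The design thus reaches leaf $\ell$ with probability $p_\ell+o(1)$.

With probability $1-O(\theta)$, this leaf is good. Each $\xi'_h$ then lies in the same small cube as the simulated message $\xi_h$. By (8) and Cauchy–Schwarz,
$$\Big|\sum_hN_h-N^\ell\Big|\le\theta+\frac{\theta}{\sqrt{R\Lambda}}\sum_h\sqrt{\operatorname{tr}\Gamma_h}+o(1)\le2\theta+o(1).\tag{15}$$
The last $r$ coordinates give $|Vw-\omega^\ell|\le2\theta+o(1)$.

The actual signals differ from the nominal ones by
$$Y-Y^\ell=DV^\top(Vw-\omega^\ell)+\big(c+DV^\top\omega^\ell-\bar x^\ell\big)+\big(D(I-V^\top V)w-\tilde x\big).$$
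A matching design inherits the limiting error statistics in (14). By (8), (14) and (15), we get $|Y-Y^\ell|=O(\theta)$ with probability $1-O(\theta)$.

The $d$-components of this difference are predictable, by the consistency constraints on the tree. Stop them before their norm exceeds the preceding $O(\theta)$ bound. Chebyshev's inequality then shows that their inner products with $w$ are $O(\sqrt\theta)$, with probability $1-O(\theta)$.

Hence the actual tuple (5) is within $O(\sqrt\theta)$ of the simulated tuple of its leaf, with probability $1-O(\theta)$. The actual tuple has second moments bounded independently of $\theta$. Since $f$ is bounded and continuous, a sufficiently small $\theta$ gives
$$\mathbb Ef\le\sum_\ell p_\ell f_\ell+\epsilon/4\le f_0+\epsilon/2,$$
where the last inequality is (9). Adding the clipping error from Step 1 proves the lemma. ∎

### 5.4 Proof of Proposition 3.1

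We reduce from 2-in-4 satisfiability, which is NP-complete by Schaefer's (1978) dichotomy. An instance has $m$ variables in $\{\pm1\}$ and $k$ clauses. Each clause requires four variables to sum to zero.

Let $\phi$ be uniform on $\{\pm1\}$. The agent first chooses $p_1,\dots,p_m$. Then, for $t=1,\dots,m$, it observes $\phi p_t+\nu_t$ and chooses a guess $g_t$. Put $I_t=\sum_{i\le t}p_i^2$.

The least possible value of $\mathbb E(g_t-\phi)^2$ is $\operatorname{mmse}(I_t)$. The sufficient statistic has density $e^{-I/2}\cosh x$ relative to $N(0,I)$, and the posterior variance is $\operatorname{sech}^2x$. Therefore
$$\operatorname{mmse}(I)=e^{-I/2}\,\mathbb E\operatorname{sech}(\sqrt I\,X)=\mathbb E\,e^{-I(1+\Omega^2)/2},$$
where $X$ is standard normal and $\Omega$ has characteristic function $\operatorname{sech}$. This function is smooth, decreasing and convex. Its second derivative is bounded below by a positive constant on $[0,2]$.

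Put $\lambda_t=1/|\operatorname{mmse}'(t/m)|$, and use the cost
$$\sum_{t=1}^m\Big(I_t+\lambda_t(g_t-\phi)^2+\lambda_t\Big)+\frac1{16k}\sum_{\text{clauses }\mathcal C}\Big(\sum_{i\in\mathcal C}p_i\Big)^2 .$$

To check Assumption 3.1, consider the diagonal quadratic form $Q=\sum_t(I_t+\lambda_tg_t^2)$. The cost is at least $Q/2$, and its homogeneous quadratic part is at most $2Q$. Rescale the action coordinates so that $Q/8\le|u|^2\le Q/2$. The assumption then holds with $\kappa=4$.

The vector $p$ is chosen before any informative observation, so randomizing it does not help. The function $h_t(I)=I+\lambda_t\operatorname{mmse}(I)$ is minimized at $t/m$. Thus
$$J^*\ge J_0:=\sum_t\big(h_t(t/m)+\lambda_t\big),\qquad J_0=O(m).$$
A satisfying assignment, scaled by $m^{-1/2}$, attains $J_0$.

Conversely, suppose $p$ has cost at most $J_0+\gamma$, where $\gamma=c_0/(km^2)$ for a small absolute constant $c_0$. Strong convexity gives $|I_t-t/m|=O(\sqrt\gamma)$ for every $t$. Hence $\big|\sqrt m\,|p_t|-1\big|\le1/4$.

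If the signs of $p$ violated a clause, its sum would have magnitude at least $m^{-1/2}$. That clause would add at least $1/(16km)>\gamma$ to the cost. So the signs satisfy every clause.

The relative gap is therefore at least a constant times $1/(km^3)$. Numerical integration gives rational approximations of the $\sqrt{\lambda_t}$ to sufficient inverse-polynomial accuracy in polynomial time. These approximations preserve the gap. ∎
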